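# LAST-ITERATE ERROR OF PROXIMAL DIFFUSION IN EVERY DIRECTION UNDER NON-STATIONARY GRADIENT NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study agents that minimize a sum of regularized convex risks by proximal diffusion with a constant step-size $\mu$. Vlaski and Sayed bounded the mean-square error by $O(\mu)$ for Lipschitz regularizers scaled by $\mu^\nu$, $\nu\ge 1/2$. We determine the error, up to constant factors and an additive $\mu^2$, in every direction and at every sufficiently late iteration. It is the squared extent, in that direction, of a sublevel set of the smoothed aggregate cost. The regularizers may be agent-specific and extended-valued, and they need not be small. The gradient noise must have fourth moments and a non-degenerate covariance. Its law may change with time and with the past, so no invariant distribution need exist. The same argument removes the logarithm from the last-iterate excess risk in fixed dimension.

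*Index Terms*— Diffusion strategy, proximal operator, last iterate, error covariance, non-stationary noise.

## 1. INTRODUCTION AND RELATED WORK

Let $N$ agents hold convex risks $J_k$ on $\mathbb R^M$, whose gradients they observe with noise. They exchange iterates through a primitive left-stochastic matrix $A=[a_{\ell k}]$ with Perron vector $p$:

$$Ap=p,\qquad \textstyle\sum_k p_k=1,\qquad p_k>0. \tag{1}$$

For smooth, strongly convex risks, diffusion strategies [2] reach a mean-square error of order $\mu$ relative to

$$w^o=\arg\min_w\textstyle\sum_k p_kJ_k(w). \tag{2}$$

### 1.1. Regularized Costs

When agent $k$ also holds a convex regularizer $R_k$, the aggregate cost becomes

$$F(w)=\textstyle\sum_k p_k\,[J_k(w)+R_k(w)],\qquad F^\star=\min F. \tag{3}$$

Vlaski and Sayed [1, Theorem 2] took $R_k=\delta\mu^\nu R_k^{\rm org}$ with $R_k^{\rm org}$ Lipschitz. They proved that proximal diffusion satisfies

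$$\limsup_{i\to\infty}\mathbb E\|w^o-\boldsymbol w_{k,i}\|^2=O(\mu)\qquad\text{for }\nu\ge1/2. \tag{4}$$

Later work gave $O(\mu)$ bounds for subgradient diffusion [3] and handled closed convex regularizers by smoothing [4]. These are upper bounds on a norm. They do not tell in which directions a regularizer suppresses the noise, or by how much.

Finer results exist for a single agent and particular geometries. The rescaled invariant law has a Gaussian limit at smooth, strongly convex minima [5]. Zhang, Mao and Mukherjee [6] find its scale and limit at smooth flat minima that are isotropic or coordinate-separable. At sharp minima, the iterates concentrate at the scale of the step-size [7].

We show that one set determines the order of the error for all convex geometries. Define

$$R_k^\mu(w)=\min_v\Big\{R_k(v)+\frac{\|w-v\|^2}{2\mu}\Big\},\quad F^\mu=\sum_kp_k(J_k+R_k^\mu),\quad \mathcal S_\mu=\{F^\mu\le F^\star+\mu\}. \tag{5}$$

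Our main result, Theorem 2, states that for all large $i$, every agent $k$, every direction $u$ and every reference point $w$,

$$\mathbb E\big(u^{\mathsf T}(\boldsymbol w_{k,i}-w)\big)^2+\mu^2\|u\|^2\ \asymp\ \max_{w'\in\mathcal S_\mu}\big(u^{\mathsf T}(w'-w)\big)^2. \tag{6}$$

The constants do not depend on $\mu$ or on the shape of $\mathcal S_\mu$. Thus (6) determines the whole error correlation matrix, up to constants in the semidefinite order and an additive $\mu^2I$.

As in [1], the noise is a martingale difference sequence, so we cannot argue through an invariant law. Nor do we average over time. This is the main difficulty, because standard last-iterate arguments lose a logarithm [8, 9]. Beretta et al. [10] show that such a loss can be real. For the stochastic subgradient method with bounded noise and the best constant step-size, the worst-case error after $n$ steps has order $\sqrt{\log n/(n\log\log n)}$ in every fixed dimension at least two. We prove that proximal diffusion suffers no such loss when the noise is non-degenerate.

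## 2. PROXIMAL DIFFUSION STRATEGY

Let $\mathrm{prox}_{\mu R_k}(w)$ be the minimizer in the definition of $R_k^\mu(w)$. The strategy of [1] is

$$\boldsymbol\psi_{k,i}=\boldsymbol w_{k,i-1}-\mu\big(\nabla J_k(\boldsymbol w_{k,i-1})+\boldsymbol s_{k,i}\big),\qquad 
\boldsymbol w_{k,i}=\sum_\ell a_{\ell k}\,\mathrm{prox}_{\mu R_\ell}(\boldsymbol\psi_{\ell,i}), \tag{7}$$

where $\boldsymbol s_{k,i}$ is the gradient noise. The analysis has three parts.

- Section 4.1 bounds the speed of the noise-free recursion.
- Section 4.2 relates its fixed points to $\mathcal S_\mu$.
- Section 4.3 shows that the noise carries the network to any prescribed central region of a sublevel set with probability bounded below. This gives the lower bound in (6). Restarting after each failure gives the upper bound.

**Assumption 1 (Costs).** Each $J_k$ is convex with an $L$-Lipschitz gradient, and $0<\mu\le1/L$. Each $R_k$ is closed, proper and convex, and may depend on $\mu$.

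**Assumption 2 (Gradient Noise).** The iterates and the noise are adapted to a filtration $(\mathcal F_i)$, and $\mathbb E\|\boldsymbol w_{k,0}\|^4<\infty$. With $\bar{\boldsymbol s}_i=\sum_kp_k\boldsymbol s_{k,i}$ and some $\sigma_0>0$,

$$\mathbb E[\boldsymbol s_{k,i}|\mathcal F_{i-1}]=0,\quad 
\mathbb E[\|\boldsymbol s_{k,i}\|^4|\mathcal F_{i-1}]\le\beta^4\|\boldsymbol w_{k,i-1}\|^4+\sigma^4,\quad 
\mathbb E[\bar{\boldsymbol s}_i\bar{\boldsymbol s}_i^{\mathsf T}|\mathcal F_{i-1}]\succeq\sigma_0^2I. \tag{8}$$

**Assumption 3 (Optimality Condition).** There are a minimizer $w^\star$ of $F$ and subgradients $r_k\in\partial R_k(w^\star)$ with $\sum_kp_k(\nabla J_k(w^\star)+r_k)=0$. The norms of $w^\star$, $\nabla J_k(w^\star)$ and $r_k$ are at most $G$.

Assumptions 1 and 2 hold throughout, and Assumption 3 is used only where stated. Our conditions on the costs are weaker than those of [1]. Our conditions on the noise are stronger, since [1] needs neither fourth moments nor a covariance lower bound. Some non-degeneracy is necessary for the lower bound in (6).

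The positive constants $c,C$ may change from line to line. They, and the constants in $\asymp$ and $O(\cdot)$, depend only on $A,M,\sigma,\sigma_0$, and on $G$ when Assumption 3 is used. Any further dependence is stated. We do not track their growth with $M$ or $N$.

## 3. OPERATOR REPRESENTATION OF PROXIMAL DIFFUSION

For $x=\mathrm{col}\{x_k\}\in\mathbb R^{MN}$, set

$$\langle x,y\rangle_p=\textstyle\sum_kp_kx_k^{\mathsf T}y_k,\qquad \bar x=\sum_kp_kx_k,\qquad x^\perp=x-\bar x.$$

Here and below, $v\in\mathbb R^M$ is identified with $\mathrm{col}\{v,\dots,v\}$. The matrix $B=A^{\mathsf T}\otimes I_M$ fixes such vectors and preserves $\bar x$. By Jensen's inequality, it is nonexpansive in the norm $|\cdot|_p$.

Put $j_k(x)=J_k(\mu x)/\mu$ and $e_k(x)=R_k^\mu(\mu x)/\mu$. These functions are convex with 1-Lipschitz gradients, and $\mathrm{prox}_{\mu R_k}(\mu x)=\mu(x-\nabla e_k(x))$ [11]. Let $j(x)=\sum_kp_kj_k(x_k)$ and $e(x)=\sum_kp_ke_k(x_k)$. Their gradients are taken in $\langle\cdot,\cdot\rangle_p$ and therefore act blockwise.

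We use standard facts [11] about a convex function $\varphi$ with a 1-Lipschitz gradient. Its Bregman divergence $D_\varphi(z,y)=\varphi(z)-\varphi(y)-\langle\nabla\varphi(y),z-y\rangle_p$ satisfies

$$\tfrac12|\nabla\varphi(z)-\nabla\varphi(y)|_p^2\le D_\varphi(z,y)\le\tfrac12|z-y|_p^2, \tag{9}$$

$$D_\varphi(z,y)-D_\varphi(x,y)-D_\varphi(z,x)=\langle\nabla\varphi(x)-\nabla\varphi(y),z-x\rangle_p. \tag{10}$$

If also $\varphi\ge0$, then $|\nabla\varphi|_p^2\le2\varphi$, so $\sqrt\varphi$ is 1-Lipschitz. We call this the *root property*. It applies in particular to $D_\varphi(\cdot,y)$.

**Definition 1. (Network Operators)** Let

$$Xz=B(z-\nabla e(z)),\qquad Tz=Xz-\nabla j(Xz),\qquad \Phi z=z-Tz.\qquad\square$$

With $\boldsymbol z_i=\mathrm{col}\{\boldsymbol\psi_{k,i}\}/\mu$, recursion (7) becomes

$$\boldsymbol z_{i+1}=T\boldsymbol z_i-\boldsymbol s_{i+1},\qquad \boldsymbol w_{k,i}=\mu(X\boldsymbol z_i)_k. \tag{11}$$

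Note that $\overline{\Phi z}=\overline{\nabla e(z)}+\overline{\nabla j(Xz)}$.

**Definition 2. (Network Norm)** Let $Q(x)=\sum_{n\ge0}|B^nx^\perp|_p^2$. By primitivity, $Q(x)\le q|x^\perp|_p^2$ for some $q\ge1$. Set $\varepsilon=1/(12q^2)$ and $|x|^2=|x|_p^2+\varepsilon Q(x)$. The associated inner product satisfies $\langle x,y\rangle=\bar x^{\mathsf T}\bar y+\langle x^\perp,y^\perp\rangle$. $\square$

For arbitrary $d,\alpha,\gamma\in\mathbb R^{MN}$ and $d'=B(d-\alpha)$, we have

$$|d'-\gamma|^2\le|d|^2-2\langle\alpha,d\rangle_p-2\langle\gamma,d'\rangle_p+\tfrac32\big(|\alpha|_p^2+|\gamma|_p^2\big)-\tfrac\varepsilon2|d^\perp|_p^2. \tag{12}$$

To see this, expand $|d'-\gamma|_p^2$ and use $|d'|_p\le|d-\alpha|_p$. For the $Q$ term, put $b=B\alpha+\gamma$. Since $Q(Bd)=Q(d)-|d^\perp|_p^2$,

$$Q(Bd-b)\le Q(d)-|d^\perp|_p^2+2q|d^\perp|_p|b|_p+q|b|_p^2\le Q(d)-\tfrac12|d^\perp|_p^2+6q^2\big(|\alpha|_p^2+|\gamma|_p^2\big).$$

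**Definition 3. (Energy)** For $y,z\in\mathbb R^{MN}$ and $v\in\mathbb R^M$, let

$$W_y(z)=D_e(z,y)+D_j(Xz,Xy)+|(z-y)^\perp|_p^2,$$

$$f_y(v)=D_e(y+v,y)+D_j(Xy+v,Xy).$$

For $1\le n\le\infty$, let

$$K_{y,n}=\{v:\ f_y(v)+\|v\|^2/n\le1\},\qquad h_{y,n}(u)=\sup_{v\in K_{y,n}}|u^{\mathsf T}v|.\qquad\square$$

The function $f_y$ is convex and $0\le f_y(v)\le\|v\|^2$. Writing $\mathbb B$ for the unit ball of $\mathbb R^M$, we obtain

$$\tfrac1{\sqrt2}\mathbb B\subset K_{y,n}\subset\sqrt n\,\mathbb B,\qquad v\in\big(1+f_y(v)+\|v\|^2/n\big)K_{y,n}\ \text{ for all }v. \tag{13}$$

For finite $n$, John's theorem [12] provides a vector $a$ and a positive definite matrix $P$ with $a+P\mathbb B\subset K_{y,n}\subset a+MP\mathbb B$. Since $0\in K_{y,n}$,

$$a+P\mathbb B\subset K_{y,n}\subset2MP\mathbb B. \tag{14}$$

**Lemma 1 (Energy Inequalities).**

*(a) The function $\sqrt{W_y}$ is $C$-Lipschitz, and $|\Phi z-\Phi y|\le C\sqrt{W_y(z)}$. Both $z-y$ and $Xz-Xy$ lie within $C\sqrt{W_y(z)}$ of $\bar z-\bar y$.*

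*(b) We have $W_y(y+v)\le Cf_y(v)$ for $v\in\mathbb R^M$. Conversely, $f_y(v)\le CW_y(z)$ if $v$ is $\bar z-\bar y$ or a block of $Xz-Xy$.*

*(c) For all $x,y,z$,*

$$|z-x-(\Phi z-\Phi y)|^2\le|z-x|^2-cW_y(z)+CW_y(x), \tag{15}$$

$$W_y(z)=W_y(x)+W_x(z)+(\overline{\Phi x}-\overline{\Phi y})^{\mathsf T}(\bar z-\bar x)+O\Big(\sqrt{W_y(x)W_x(z)}\Big). \tag{16}$$

*Proof.* Put $d=z-y$, $\alpha=\nabla e(z)-\nabla e(y)$ and $\gamma=\nabla j(Xz)-\nabla j(Xy)$. By (9), the vectors $\alpha,\gamma,d^\perp$ are $O(\sqrt{W_y(z)})$. Moreover,

$$d'=Xz-Xy=\bar d+Bd^\perp-B\alpha,\qquad g:=\Phi z-\Phi y=d-d'+\gamma.$$

Parts (a) and (b) follow from these identities, the root property, and the nonexpansiveness of $X$ in $|\cdot|_p$.

For (15), let $E=\sqrt{W_y(z)W_y(x)}$ and write

$$|z-x-g|^2-|z-x|^2=|d'-\gamma|^2-|d|^2+2\langle g,x-y\rangle.$$

Since $\bar g=\bar\alpha+\bar\gamma$, part (a) gives $\langle g,x-y\rangle=\langle\alpha,x-y\rangle_p+\langle\gamma,Xx-Xy\rangle_p+O(E)$. By (12), the displayed quantity is at most

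$$\big[\tfrac32|\alpha|_p^2-2\langle\alpha,z-x\rangle_p\big]+\big[\tfrac32|\gamma|_p^2-2\langle\gamma,Xz-Xx\rangle_p\big]-\tfrac\varepsilon2|d^\perp|_p^2+CE.$$

By (10), $\langle\alpha,z-x\rangle_p=D_e(z,y)-D_e(x,y)+D_e(x,z)$. By (9), $D_e(x,z)\ge\frac12|\alpha|_p^2-CE$ and $\frac12|\alpha|_p^2\le D_e(z,y)$. The first bracket is therefore at most $-D_e(z,y)+2D_e(x,y)+CE$. The second bracket is bounded in the same way, and Young's inequality gives (15).

For (16), apply (10) to $e$ and to $j$, and expand the disagreement term. By (a), replacing $z-x$ and $Xz-Xx$ with $\bar z-\bar x$ produces only the stated error. $\square$

Taking $x=y$ in (15) gives

$$|Tz-Ty|^2\le|z-y|^2-cW_y(z),\qquad\text{and hence}\qquad W_y(z)\le C|\Phi z-\Phi y|\,|z-y|. \tag{17}$$

From (16) we obtain

$$\sqrt{W_y(z)}\le\sqrt{W_x(z)}+C\sqrt{W_y(x)}+\big(|\Phi x-\Phi y|\,|z-x|\big)^{1/2}. \tag{18}$$

The restart argument will use the fact that the first term on the right has coefficient one.

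## 4. MAIN RESULTS

### 4.1. Speed of the Deterministic Recursion

For a time horizon $\tau>0$, define

$$S(z,y,\tau)=\frac{|z-y|}{\sqrt\tau}+\sqrt\tau\,|\Phi y|,\qquad 
\Lambda_y(z,\tau)=\min_x\Big\{W_y(x)+\frac{|z-x|^2}\tau\Big\}.$$

A bound on $S$ says that, over this horizon, $y$ is nearly a fixed point and $z$ is close to it. Part (a) below adapts Brézis's smoothing estimate for gradient flows [13] to the operator $T$, which need not be a gradient step.

**Lemma 2 (Smoothing).**

*(a) For all $y,z$ and $n\ge1$, $\ |\Phi(T^nz)|\le C\big(|z-y|/n+|\Phi y|\big)$.*

*(b) The equation $y'+\tau\Phi y'=z$ has a unique solution $y'$. For every $y$, it satisfies*

$$\sqrt{W_y(y')}+S(z,y',\tau)\le C\Big(\sqrt{\Lambda_y(z,\tau)}+\sqrt\tau|\Phi y|\Big).$$

*Proof.* (a) Write $z_m=T^mz$, $g_m=\Phi z_m$, $W_m=W_y(z_m)$ and $\Delta_m^2=W_{z_m}(z_{m+1})$. Put $\phi=|\Phi y|$ and $\rho=|z-y|+n\phi$. For $m<n$, (17) gives $|z_m-y|\le\rho$ and

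$$|z_{m+1}-y|^2\le|z_m-y|^2-cW_m+3\rho\phi.$$

Hence $\sum_{m<n}W_m\le C\rho^2$.

Again by (17), $|g_{m+1}|^2\le|g_m|^2-c\Delta_m^2$. Lemma 1(a) gives $|g_m^\perp|\le C\Delta_m$ and $\Delta_m\le C|g_m|\le C(\sqrt{W_m}+\phi)$. Applying (16) with $(x,z)=(z_m,z_{m+1})$, we get

$$W_{m+1}-W_m\le-\tfrac12|g_m|^2+\tfrac12\phi^2+C(\sqrt{W_m}+\phi)\Delta_m.$$

Thus $\mathcal L_m=m^2|g_m|^2+4mW_m$ satisfies

$$\begin{aligned}\mathcal L_{m+1}-\mathcal L_m&\le-c(m+1)^2\Delta_m^2+C(m+1)(\sqrt{W_m}+\phi)\Delta_m+2(m+1)\phi^2+4W_m\\&\le CW_m+C(m+1)\phi^2.\end{aligned}$$

Summing over $m<n$ gives $n^2|g_n|^2\le C\rho^2$.

(b) The map $y'\mapsto(z+\tau Ty')/(1+\tau)$ is a contraction, so $y'$ exists and is unique. Let $x$ attain $\Lambda_y(z,\tau)$. By (15),

$$2\langle\Phi y'-\Phi y,y'-x\rangle\ge cW_y(y')-CW_y(x).$$

Put $a_1=|z-y'|/\sqrt\tau$ and $a_2=|z-x|/\sqrt\tau$. Substituting $\Phi y'=(z-y')/\tau$ gives

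$$cW_y(y')+2a_1^2\le2a_1a_2+2\sqrt\tau|\Phi y|(a_1+a_2)+CW_y(x).$$

The claim follows from Young's inequality and $S(z,y',\tau)=2a_1$. $\square$

### 4.2. Bias Analysis

**Lemma 3 (Fixed Points and Sublevel Sets).** *Let Assumption 3 hold, and put $x^\star=w^\star/\mu$.*

*(a) If $\Phi y=-t(y-x^\star)$ for some $t\ge0$, then $t|y-x^\star|^2\le C$. Moreover, for all $k$ and $v$,*

$$\big|F^\mu\big(\mu(Xy)_k+\mu v\big)-F^\star\big|\le C\mu\big(1+f_y(v)+|\Phi y|\,\|v\|\big). \tag{19}$$

*(b) If $\mathcal S_\mu$ is bounded, then $T$ has a fixed point $y$. With $w_{k,\infty}=\mu(Xy)_k$, for all $u$ and $w$,*

$$\max_{w'\in\mathcal S_\mu}|u^{\mathsf T}(w'-w)|\asymp|u^{\mathsf T}(w_{k,\infty}-w)|+\mu h_{y,\infty}(u). \tag{20}$$

*Proof.* Define $\tilde j_k=D_{j_k}(\cdot,x^\star)$ and

$$\tilde e_k(x)=e_k(x)-R_k(w^\star)/\mu-r_k^{\mathsf T}(x-x^\star)+\tfrac12\|r_k\|^2.$$

The subgradient inequality gives $\tilde e_k\ge0$, and $R_k^\mu\le R_k$ gives $\tilde e_k(x^\star)\le\frac12\|r_k\|^2$. Form the weighted sums $\tilde e,\tilde j$ as before, and put $\kappa_0=\frac12\sum_kp_k\|r_k\|^2$. On $\mathbb R^M$,

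$$\tilde F(x):=\tilde e(x)+\tilde j(x)=\frac{F^\mu(\mu x)-F^\star}\mu+\kappa_0,\qquad \tilde F(x^\star)\le\kappa_0.$$

(a) Let $\Omega=1+\tilde e(y)+\tilde j(Xy)+|y^\perp|_p^2$. Apply (12) with $d=y-x^\star$, $\alpha=\nabla e(y)$ and $\gamma=\nabla j(Xy)$. Then $d'=Xy-x^\star$ and $d'-\gamma=(1+t)d$.

We may replace $\alpha,\gamma$ on the right of (12) by $\tilde\alpha=\nabla\tilde e(y)$ and $\tilde\gamma=\nabla\tilde j(Xy)$ at a cost of $O(\sqrt\Omega)$. Indeed, the two differences are bounded, their centroids sum to zero by Assumption 3, and $d^\perp$, $d'-d$, $\tilde\alpha$, $\tilde\gamma$ are all $O(\sqrt\Omega)$. By (9),

$$\langle\tilde\alpha,d\rangle_p=\tilde e(y)-\tilde e(x^\star)+D_e(x^\star,y)\ge\tilde e(y)+\tfrac12|\tilde\alpha|_p^2-C\sqrt\Omega.$$

Also $|\tilde\alpha|_p^2\le2\tilde e(y)$. The corresponding bounds hold for $\tilde\gamma$, $d'$ and $\tilde j(Xy)$. Hence (12) yields $2t|d|^2+c\Omega\le C\sqrt\Omega$, so $\Omega$ and $t|d|^2$ are at most $C$.

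In particular, all blocks of $y$ and $Xy$ lie within $C$ of one another. By the root property,

$$\begin{aligned}1+\tilde F((Xy)_k+v)&\asymp1+\tilde e(y+v)+\tilde j(Xy+v)\\&=1+\tilde e(y)+\tilde j(Xy)+f_y(v)+\overline{\Phi y}^{\mathsf T}v.\end{aligned} \tag{21}$$

This proves (19).

(b) Put $\mathcal G=\mathcal S_\mu/\mu=\{\tilde F\le1+\kappa_0\}$. For $b\ge1$, convexity gives $\{\tilde F\le b\}\subset x^\star+b(\mathcal G-x^\star)$.

Let $y_\tau$ solve $y_\tau+\tau\Phi y_\tau=x^\star$. The bound $\Omega\le C$ and (21) with $v=0$ show that $y_\tau$ stays bounded as $\tau\to\infty$. Thus $\Phi y_\tau\to0$, and any limit point $y$ is a fixed point.

At this point, (21) reads $1+\tilde F((Xy)_k+v)\asymp1+f_y(v)$. Consequently,

$$\mathcal G\subset(Xy)_k+CK_{y,\infty},\qquad (Xy)_k+K_{y,\infty}\subset x^\star+C(\mathcal G-x^\star).$$

Since $x^\star\in\mathcal G$ and $0\in K_{y,\infty}$, these inclusions give (20). $\square$

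### 4.3. Evolution of the Stochastic Recursion

Call a noise sequence *admissible* if it satisfies (8) with $\beta=0$. After a stopping time, the remaining noise is admissible under its conditional law. In Lemmas 4 and 5, we run (11) from a deterministic $z_0$ with admissible noise. We write $\|\cdot\|_{L^4}$ for the $L^4$ norm of a random variable, using $|\cdot|$ for network vectors.

If $\boldsymbol s$ is centered and $\mathbb E|\boldsymbol s|^4\le b^2$, then expanding the square gives, in any Hilbert norm,

$$\mathbb E|x-\boldsymbol s|^4\le(|x|^2+5b)^2. \tag{22}$$

Since $T$ is nonexpansive, it follows that for $m\le n$,

$$\|\boldsymbol z_m-T^mz_0\|_{L^4}\le C\sqrt m,\qquad \|\boldsymbol z_m-y\|_{L^4}\le\sqrt n\,\big(C+S(z_0,y,n)\big). \tag{23}$$

The next lemma is the central step. It uses the change-of-measure method familiar from large-deviation lower bounds. Each axis of the ellipsoid is steered until too little time remains for that coordinate to move appreciably. The total entropy cost is then bounded, however unequal the axes are.

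**Lemma 4 (Steering).** *For every $S_0\ge1$ there are constants $c_*,C_*>0$, depending also on $S_0$, with the following property. Let $S(z_0,y,n)\le S_0$, let $a,P$ be as in (14), and let $v^\circ\in a+\frac12P\mathbb B$. Then, with probability at least $c_*$,*

$$\max_{0\le m\le n}\Lambda_y(\boldsymbol z_m,n-m+1)\le C_*\quad\text{and}\quad \mathrm{dist}\big(\boldsymbol z_n-y,\ v^\circ+\tfrac14P\mathbb B\big)\le C_*. \tag{24}$$

*Proof.* Write $K=K_{y,n}$, $\zeta_m=\boldsymbol z_m-y$, $W_m=W_y(\boldsymbol z_m)$ and $\Gamma=4(S_0+1)^2$. We will choose $\eta\in(0,1]$ small, then $\kappa$ large, and then an integer $\tau_*$ large. In this proof, $c$ and $C$ may depend on $S_0$, but not on these three parameters.

Suppose first that $n<\tau_*$. By (23) and Markov's inequality, with probability at least $1/2$ all $|\zeta_m|$ are bounded by a constant depending on $\tau_*$. This implies (24). We may therefore assume $n\ge\tau_*$.

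*Step 1: A shrinking tube.* Let $b_l$ be orthonormal eigenvectors of $P$, with eigenvalues $d_l\le\sqrt n$. Put

$$\tau_m=n-m+\tau_*\le2n,\qquad E_m=\mathrm{span}\{b_l:\ \eta d_l^2\ge\tau_m\}.$$

The spaces $E_m$ increase with $m$, and $E_0=\{0\}$. Let $v_m$ be the orthogonal projection of $\zeta_m$ onto $v^\circ+E_m$. Set $\xi_m=\zeta_m-v_m$ and $U_m=|\xi_m|^2$. Let $\vartheta$ be the first $m\le n$ at which

$$U_m>\Gamma\tau_m,\qquad\text{or}\qquad |b_l^{\mathsf T}(\bar\zeta_m-v^\circ)|>\frac{d_l}{4\sqrt M}\ \text{ for some }b_l\in E_m, \tag{25}$$

with $\vartheta=\infty$ if there is none. Note that $U_0\le\Gamma\tau_0/4$.

For $m<\vartheta$ we have $v_m\in v^\circ+\frac14P\mathbb B\subset K$, so $W_y(y+v_m)\le C$. Hence $\vartheta>n$ implies (24) with $C_*=C+\Gamma\tau_*$. It remains to bound $\mathbb P(\vartheta>n)$ from below.

*Step 2: Change of measure.* Let $\check s_{m+1}$ be $\bar{\boldsymbol s}_{m+1}1\{\|\bar{\boldsymbol s}_{m+1}\|^2\le2\sigma^4/\sigma_0^2\}$ minus its conditional mean. This vector is bounded. By (8), the matrix $\Sigma_m=\mathbb E[\bar{\boldsymbol s}_{m+1}\check s_{m+1}^{\mathsf T}|\mathcal F_m]$ is symmetric and at least $\frac12\sigma_0^2I$. Define

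$$\theta_m=1\{m<\vartheta\}\,\frac\kappa{\tau_m}\Sigma_m^{-1}\bar\xi_m,\qquad 
\frac{d\mathbb Q}{d\mathbb P}=\prod_{m<n}\big(1+\theta_m^{\mathsf T}\check s_{m+1}\big).$$

We have $\|\theta_m\|\le C\kappa/\sqrt{\tau_*}$. For large $\tau_*$, each factor lies in $[\frac12,\frac32]$ and has conditional mean one. So $\mathbb Q$ is a probability measure, and the conditional fourth moments of the noise under $\mathbb Q$ are at most $C$. For large $\tau_*$ and $m<\vartheta\wedge n$, the mean $\pi_m=\mathbb E_{\mathbb Q}[\boldsymbol s_{m+1}|\mathcal F_m]$ satisfies

$$\bar\pi_m=\kappa\bar\xi_m/\tau_m,\qquad|\pi_m|\le1.$$

Fix such an $m$ and a point $v\in K\cap(v^\circ+E_m)$. The conditional mean of $\zeta_{m+1}$ under $\mathbb Q$ is

$$\hat\zeta_m=\zeta_m-(\Phi\boldsymbol z_m-\Phi y)-\Phi y-\pi_m.$$

We expand $|\hat\zeta_m-v|^2$ and apply (15) with $x=y+v$. Since $|\zeta_m-v|\le C\sqrt n$, we have $|\langle\zeta_m-v,\Phi y\rangle|\le C$. Since $\bar\xi_m\perp E_m$,

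$$\langle\zeta_m-v,\pi_m\rangle=\kappa\|\bar\xi_m\|^2/\tau_m+O(\sqrt{W_m}).$$

The remaining terms are $O(1+\sqrt{W_m})$, and $\|\bar\xi_m\|^2\ge U_m-CW_m$. For $\kappa/\tau_*$ small, we conclude that

$$|\hat\zeta_m-v|^2\le|\zeta_m-v|^2-cW_m-2\kappa U_m/\tau_m+C. \tag{26}$$

*Step 3: The first exit condition.* Put $\hat d_m=1+\sum_ld_l\,1\{\eta d_l^2<\tau_m\}$. For $m<\vartheta$, Lemma 1(b), (13) and (14) give $\bar\zeta_m-v^\circ\in C(1+W_m)P\mathbb B$. Projecting onto $E_m^\perp$ and adding the disagreement $\zeta_m^\perp$, we find

$$\sqrt{U_m}\le C\hat d_m(1+W_m).$$

Thus (26) with $v=v_m$ gives

$$|\hat\zeta_m-v_m|^2\le U_m+C-H_m,\qquad H_m:=c\sqrt{U_m}/\hat d_m+2\kappa U_m/\tau_m.$$

Since $U_{m+1}\le|\zeta_{m+1}-v_m|^2$, inequality (22) yields

$$\mathbb E_{\mathbb Q}[U_{m+1}^2|\mathcal F_m]\le(U_m+C-H_m)(U_m+C)\le U_m^2+U_m(C-H_m)+C.$$

Let $V_m=U_m^2/\tau_m^2$. Because $U_m\le\Gamma\tau_m$, we have $U_m^2/\tau_{m+1}^2-V_m\le2\Gamma U_m/\tau_{m+1}^2$. Therefore

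$$\mathbb E_{\mathbb Q}[V_{m+1}|\mathcal F_m]-V_m+\frac{U_m}{\tau_m^2}\le\frac{U_m(C-H_m)+C}{\tau_{m+1}^2}\le\frac{C\hat d_m}{\sqrt\kappa\,\tau_m^{3/2}}+\frac C{\tau_m^2}.$$

For the last step, note that $H_m<C$ forces $U_m\le C\min\{\hat d_m^2,\tau_m/\kappa\}\le C\hat d_m\sqrt{\tau_m/\kappa}$.

For each $l$, the sum of $d_l\tau^{-3/2}$ over integers $\tau>\eta d_l^2$ is at most $C/\sqrt\eta$. The right-hand sides therefore sum to at most $C/\sqrt{\eta\kappa}+C/\tau_*$. Given $\eta$, choose $\kappa$ and $\tau_*$ so that this is at most one. Then

$$\mathbb E_{\mathbb Q}V_{\vartheta\wedge n}+\mathbb E_{\mathbb Q}\sum_{m<\vartheta\wedge n}\frac{U_m}{\tau_m^2}\le\frac{\Gamma^2}{16}+1\le\frac{\Gamma^2}8. \tag{27}$$

By Markov's inequality, an exit through the first condition in (25) has $\mathbb Q$-probability at most $1/8$.

*Step 4: The second exit condition.* Fix $b_l\in E_n$, and let $m'$ be the last index with $b_l\notin E_{m'}$. Then $\tau_{m'}\le2\eta d_l^2$. On $\{\vartheta>m'\}$, the point $v=v_{m'}$ satisfies

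$$b_l^{\mathsf T}(v-v^\circ)=0,\qquad|\zeta_{m'}-v|^2\le\Gamma\tau_{m'}.$$

We may use this $v$ in (26) from time $m'$ until $\vartheta\wedge n$, which is at most $\tau_{m'}$ steps. Hence

$$\mathbb E_{\mathbb Q}\big[|\zeta_{\vartheta\wedge n}-v|^2;\ \vartheta>m'\big]\le C\eta d_l^2.$$

An exit caused by $b_l$ therefore has $\mathbb Q$-probability at most $C\eta$. Choose $\eta$ so that these probabilities sum to at most $1/8$. Together with Step 3, this gives $\mathbb Q(\vartheta>n)\ge1/2$.

*Step 5: Entropy.* By $\log(1+x)\le x$ and (27),

$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le C\,\mathbb E_{\mathbb Q}\sum_{m<n}\|\theta_m\|^2\le C\kappa^2.$$

Every event $\mathcal E$ satisfies $\mathbb Q(\mathcal E)\log(1/\mathbb P(\mathcal E))\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2$. Thus $\mathbb P(\vartheta>n)\ge\frac14e^{-C\kappa^2}$. $\square$

We now turn this fixed probability into a moment bound by restarting after a failure. The scheme is similar in spirit to the iteration of growth lemmas by Krylov and Safonov [14].

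**Lemma 5 (Last-Iterate Energy).** *For all $y$, $z_0$ and $n\ge1$,*

$$\Big\|\sqrt{W_y(\boldsymbol z_n)}\Big\|_{L^4}\le C\big(1+S(z_0,y,n)\big).$$

*Proof.* Write $S=S(z_0,y,n)$. We prove the bound $C_2+C_1S$ by strong induction on $n$, simultaneously for all $y$, $z_0$ and admissible noise. The constants are chosen in the order $\omega\in(0,\frac12]$, $S_0\ge1$, $C_1$, $C_2$.

For $n\le1/\omega$, the bound follows from Lemma 1(a) and (23) once $C_1,C_2\ge C/\sqrt\omega$. Now let $n>1/\omega$.

*Case $S>S_0$.* Put $n'=\lfloor\omega n\rfloor$ and $y'=T^{n-n'}z_0$. Lemma 2(a) gives $|\Phi y'|\le CS/\sqrt n$. By (23), the variable $S'=S(\boldsymbol z_{n-n'},y',n')$ satisfies

$$\|S'\|_{L^4}\le C/\sqrt\omega+C\sqrt\omega\,S\le S/2,$$

provided that $\omega$ is small and then $S_0$ is large. Also $|y'-y|\le\sqrt nS$, so $W_y(y')\le CS^2$ by (17), and $\|\boldsymbol z_n-y'\|_{L^4}\le C\sqrt nS$ by (23).

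Apply (18) with $x=y'$, and use the induction hypothesis conditionally on $\mathcal F_{n-n'}$. The result is the bound $C_2+C_1S/2+CS$. This suffices if $C_1\ge2C$.

*Case $S\le S_0$.* Here $C$ may depend on $S_0$ and $C_1$, but not on $C_2$. Let $\vartheta$ be the smaller of $n$ and the first $m$ with $\Lambda_y(\boldsymbol z_m,n-m+1)>C_*$. By Lemma 4, $\vartheta\ge1$ and $\mathbb P(\vartheta<n)\le1-c_*$.

Put $\chi^2=\Lambda_y(\boldsymbol z_\vartheta,n-\vartheta+1)$. Applying (15) with the point $x$ that attains $\Lambda_y$ at time $\vartheta-1$ gives

$$\chi\le C+\max_{1\le m\le n}\frac{|\boldsymbol s_m|}{\sqrt{n-m+1}}.$$

Since $\sum_{\tau\ge1}\tau^{-2}<\infty$, we obtain $\|\chi\|_{L^4}\le C$.

On $\{\vartheta=n\}$, Lemma 1(a) gives $\sqrt{W_y(\boldsymbol z_n)}\le C\chi$. On $\{\vartheta<n\}$, put $n'=n-\vartheta$ and solve $y'+n'\Phi y'=\boldsymbol z_\vartheta$. By Lemma 2(b),

$$\sqrt{W_y(y')}+S(\boldsymbol z_\vartheta,y',n')\le C(1+\chi).$$

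In particular, $|\Phi y'-\Phi y|\le C(1+\chi)/\sqrt{n'}$. Given $\mathcal F_\vartheta$, the $L^4$ norm of $\boldsymbol z_n-y'$ is at most $C\sqrt{n'}(1+\chi)$ by (23). Hence (18) and the induction hypothesis bound the conditional $L^4$ norm of $\sqrt{W_y(\boldsymbol z_n)}$ by $C_2+C(1+\chi)$. Combining the two events,

$$\Big\|\sqrt{W_y(\boldsymbol z_n)}\Big\|_{L^4}\le(1-c_*)^{1/4}C_2+C.$$

This is at most $C_2$ when $C_2$ is large enough. $\square$

The first theorem describes the fluctuations over every finite horizon. It needs neither strong convexity nor Assumption 3.

**Theorem 1.** *Let $\beta=0$, let $y$ be a fixed point of $T$, and put $w_{k,\infty}=\mu(Xy)_k$. For $m,n\ge1$, let $i=m+n$ and $S=|\boldsymbol z_m-y|/\sqrt n$. Then, for all $k$ and $u$,*

$$\mathbb E\big[\big(u^{\mathsf T}(\boldsymbol w_{k,i}-w_{k,\infty})\big)^2\,\big|\,\mathcal F_m\big]\le C(1+S)^4\mu^2h_{y,n}(u)^2. \tag{28}$$

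*For every $S_0\ge1$ there is $c>0$, depending also on $S_0$, such that on $\{S\le S_0\}$,*

$$\mathrm{Var}\big(u^{\mathsf T}\boldsymbol w_{k,i}\,\big|\,\mathcal F_m\big)+\mu^2\|u\|^2\ge c\,\mu^2h_{y,n}(u)^2. \tag{29}$$

*Proof.* Condition on $\mathcal F_m$ and put $v=(\boldsymbol w_{k,i}-w_{k,\infty})/\mu$. By Lemma 1(b) and (13),

$$|u^{\mathsf T}v|\le C\big(1+W_y(\boldsymbol z_i)+|\boldsymbol z_i-y|^2/n\big)h_{y,n}(u).$$

Lemma 5 and (23) now give (28).

For (29), let $u\ne0$ and apply Lemma 4 to the two targets $v^\pm=a\pm P^2u/(2\|Pu\|)$. On either of the resulting events, $W_y(\boldsymbol z_i)\le C$, so $v$ lies within $C$ of the corresponding set $v^\pm+\frac14P\mathbb B$. Values of $u^{\mathsf T}v$ on the two events therefore differ by at least $\frac12\|Pu\|-C\|u\|$. Each event has probability at least $c_*$, so

$$\mathrm{Var}(u^{\mathsf T}v)\ge c_*^2\big(\tfrac12\|Pu\|-C\|u\|\big)_+^2.$$

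Finally, $h_{y,n}(u)\le2M\|Pu\|$ by (14). $\square$

We can now prove the main result.

**Theorem 2.** *Let Assumptions 1–3 hold. Suppose that either*

*(i) every $J_k$ is $\lambda$-strongly convex, or*

*(ii) $\beta=0$ and $\mathcal S_\mu$ is bounded.*

*There are $\mu_0,c,C>0$, depending only on $A,M,L,G,\sigma,\sigma_0$ and, in case (i), on $\lambda,\beta$, with the following property. For $\mu\le\mu_0$ there is $i_0$ such that, for all $i\ge i_0$, all $k$ and all $u,w\in\mathbb R^M$,*

$$c\max_{w'\in\mathcal S_\mu}\big(u^{\mathsf T}(w'-w)\big)^2\le\mathbb E\big(u^{\mathsf T}(\boldsymbol w_{k,i}-w)\big)^2+\mu^2\|u\|^2\le C\max_{w'\in\mathcal S_\mu}\big(u^{\mathsf T}(w'-w)\big)^2.$$

*Proof.* In case (i), the inequality $\tilde F\ge\tilde j$ gives $\mathcal S_\mu\subset w^\star+C\sqrt\mu\,\mathbb B$. So Lemma 3(b) supplies a fixed point $y$ in both cases. Put $h=\mu h_{y,\infty}(u)$, which is at least $\mu\|u\|/\sqrt2$. It suffices to show that, for all large $i$,

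$$\mathbb E\big(u^{\mathsf T}(\boldsymbol w_{k,i}-w_{k,\infty})\big)^2\le Ch^2,\qquad \mathrm{Var}(u^{\mathsf T}\boldsymbol w_{k,i})+\mu^2\|u\|^2\ge ch^2. \tag{30}$$

Indeed, let $\rho^2$ be the middle expression in the theorem and $b=|u^{\mathsf T}(w_{k,\infty}-w)|$. Then (30) gives $ch\le\rho\le b+Ch$ and $b\le\rho+Ch$. Hence $\rho\asymp b+h$, and (20) gives the theorem.

*Case (ii).* Use Theorem 1 with $m=1$. By (20), $K_{y,\infty}$ is bounded. For large $n$ we therefore have $\frac12K_{y,\infty}\subset K_{y,n}\subset K_{y,\infty}$ and $\mathbb ES^4\le1$. Taking expectations in (28) gives the first bound in (30). The second follows from (29) with $S_0=2$, Markov's inequality and the law of total variance.

*Case (i).* Take $n=\lceil1/\mu\rceil$ and $m=i-n$. Since $f_y(v)\ge\mu\lambda\|v\|^2/2$, we have $h_{y,n}\asymp h_{y,\infty}$. By (20), $\|w_{k,\infty}\|\le C$.

Put $Y_t=|\boldsymbol z_t-y|_p^2$. The conditional fourth moment of $\boldsymbol s_{t+1}$ is at most $C(1+\mu^2Y_t)^2$, and $T$ contracts $|\cdot|_p$ by the factor $1-\mu\lambda$. For small $\mu$, (22) gives

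$$\mathbb E[Y_{t+1}^2|\mathcal F_t]\le\big((1-\tfrac{\mu\lambda}2)Y_t+C\big)^2\le(1-\tfrac{\mu\lambda}2)Y_t^2+C/\mu. \tag{31}$$

Thus $\mathbb EY_m^2\le C\mu^{-2}$, and so $\mathbb ES^4\le C$, for all large $m$.

Let $\vartheta$ be the first $t\ge m$ with $Y_t>\mu^{-2}$. Summing (31) up to $\vartheta\wedge i$ gives $\mathbb EY_{\vartheta\wedge i}^2\le C\mu^{-2}$. Consequently,

$$\mathbb P(\vartheta<i)\le C\mu^2,\qquad\mathbb E[Y_\vartheta;\ \vartheta<i]\le C.$$

Let $\boldsymbol z'$ agree with $\boldsymbol z$ up to time $\vartheta$. Afterwards, drive it by fresh $\mathcal N(0,\sigma_0^2I)$ noise common to all agents. From time $m$ on, its noise is admissible with a larger constant in place of $\sigma$. As in case (ii), Theorem 1 with a sufficiently large constant $S_0$ gives (30) for this process.

Both processes satisfy $\mathbb E[Y_{t+1}|\mathcal F_t]\le Y_t+C$. Therefore

$$\mathbb E|\boldsymbol z_i-\boldsymbol z_i'|_p^2\le C\,\mathbb E[Y_\vartheta+n;\ \vartheta<i]\le C.$$

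The two versions of $\boldsymbol w_{k,i}$ thus differ by $O(\mu)$ in $L^2$. The triangle inequality transfers (30) to the original process. $\square$

The term $\mu^2\|u\|^2$ cannot be dropped. If every $R_k$ is the indicator of $\{0\}$, then $\boldsymbol w_{k,i}=0$ for $i\ge1$, while $\mathcal S_\mu$ has non-empty interior.

## 5. CONSEQUENCES AND EXAMPLES

Consider first the setting of [1]. The risks are fixed and strongly convex, and $R_k=\delta\mu^\nu R_k^{\rm org}$, with $\delta>0$, $\nu\ge0$ and $R_k^{\rm org}$ convex and Lipschitz. Constants may now depend on these data.

Assumption 3 holds uniformly for $\mu\le1$, and $F-C\mu\le F^\mu\le F$. By convexity, we may replace $\mathcal S_\mu$ in Theorem 2 by $\{F\le F^\star+\mu\}$. Write $R^{\rm org}=\sum_kp_kR_k^{\rm org}$, and let MSD denote either the lower or the upper limit of $\mathbb E\|w^o-\boldsymbol w_{k,i}\|^2$ as $i\to\infty$.

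**Corollary 1.** *As $\mu\to0$, the following hold.*

*(a) If $w^o$ does not minimize $R^{\rm org}$, then $\mathrm{MSD}\asymp\mu^{\min\{1,2\nu\}}$.*

*(b) If $w^o$ minimizes $R^{\rm org}$, then $\mathrm{MSD}=O(\mu)$ for every $\nu\ge0$. If also $R^{\rm org}(w^o+x)-R^{\rm org}(w^o)\asymp\|x\|^r$ near zero, then $\mathrm{MSD}+\mu^2\asymp\mu^{\max\{1,\,2(1-\nu)/r\}}$.*

*In particular, $\mathrm{MSD}=O(\mu)$ if and only if $\nu\ge1/2$ or $w^o$ minimizes $R^{\rm org}$.*

*Proof.* Sum (6) over an orthonormal basis. This shows that $\mathrm{MSD}+\mu^2$ is comparable to the largest squared distance from $w^o$ to a point of $\{F\le F^\star+\mu\}$. By strong convexity, this set lies within $C\sqrt\mu$ of $w^\star$, and $\|w^\star-w^o\|\le C\mu^\nu$. For $\nu\ge1/2$, the set contains a ball of radius $c\sqrt\mu$, because $F(w^\star+x)-F^\star\le C\mu^\nu\|x\|+C\|x\|^2$.

In case (a), a step of length $c\mu^\nu$ from $w^o$ along a descent direction of $R^{\rm org}$ shows that $F(w^o)-F^\star\ge c\mu^{2\nu}$. By (2), we also have $F(w^o)-F^\star\le C\mu^\nu\|w^\star-w^o\|$. Hence $\|w^\star-w^o\|\asymp\mu^\nu$, and (a) follows.

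In case (b), $w^\star=w^o$. Under the growth condition, $F(w^o+x)-F^\star\asymp\|x\|^2+\mu^\nu\|x\|^r$ near zero, which gives the stated radius. $\square$

**Sparse regression.** Take the linear model of [1], with white Gaussian regressors, independent Gaussian measurement noise and $R_k^{\rm org}=\|\cdot\|_1$. The measurement noise powers may vary with time between two positive constants. Since $F$ is separable, (6) and the preceding computation give, for coordinate $l$, small $\mu$ and all large $i$,

$$\mathbb E(\boldsymbol w_{k,i}-w^o)_l^2+\mu^2\asymp
\begin{cases}\mu^{\min\{1,\,2\nu\}},&w_l^o\ne0,\\ \mu^{\max\{1,\,2-2\nu\}},&w_l^o=0.\end{cases}$$

For $\nu<1/2$, the error on the zero entries is therefore $o(\mu)$. A bound on the norm of the error cannot detect this gain when $w^o\neq0$.

We close with the excess risk for general convex costs. Constants are again as in Section 2.

**Corollary 2.** *Let Assumptions 1–3 hold with $\beta=0$, and suppose $\|\boldsymbol w_{k,0}-w^\star\|\le\rho_0$ for all $k$. Then, for every $i\ge2$,*

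$$\Big(\mathbb E\big[F^\mu(\boldsymbol w_{k,i})-F^\star\big]^2\Big)^{1/2}\le C\Big(\mu+\frac{\rho_0^2}{\mu i}\Big).$$

*Proof.* Put $n=i-1$ and solve $y+n\Phi y=x^\star$. Lemma 3(a) gives $|y-x^\star|\le C\sqrt n$ and $|\Phi y|\le C/\sqrt n$. Hence

$$S(\boldsymbol z_1,y,n)\le C\big(1+|\boldsymbol s_1|+\rho_0/(\mu\sqrt n)\big).$$

By (19) and Lemma 1(b),

$$|F^\mu(\boldsymbol w_{k,i})-F^\star|\le C\mu\big(1+W_y(\boldsymbol z_i)+|\boldsymbol z_i-y|/\sqrt n\big).$$

Apply Lemma 5 and (23) conditionally on $\mathcal F_1$, and take expectations. $\square$

For Lipschitz regularizers, $F^\mu$ may be replaced by $F$, with $C$ depending also on the Lipschitz constants. For a horizon $i\ge L^2$, the constant step-size $\mu=i^{-1/2}$ then gives every agent a last-iterate excess risk of $O(i^{-1/2})$, with no logarithmic factor.
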